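\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{Rule}{Rule}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The exact complexity of constrained convex optimization with feasible inexact projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the minimization of a $G$-Lipschitz convex function over a closed convex set that is accessible only through feasible inexact projections, starting within distance $R$ of a solution. For the relative duality gap criterion and an arbitrary sequence of forcing parameters, we determine exactly the smallest worst-case error achievable with $N$ projections. The upper bound comes from a bundle method with inexact projections. The lower bound holds even for methods that know the whole objective function. For a constant forcing parameter $\theta$ the error has a closed form, which equals $GR/(2N+1)$ if $\theta=0$ and $GR/\sqrt{1+N(1-\theta)/\theta}$ if $\theta\ge1/4$. For the three-parameter criterion of Aguiar, Ferreira and Prudente, the number of projections needed for accuracy $\varepsilon GR$ is $(\gamma+\theta+\varepsilon)/((1-\theta-\lambda)\varepsilon^2)$, up to an absolute constant factor.
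\end{abstract}

\section{Introduction}

The projected subgradient method \cite{Shor} minimizes a $G$-Lipschitz convex function $f$ over a closed convex set $C$. From a point within distance $R$ of a solution, it reaches accuracy $\varepsilon GR$ with about $\varepsilon^{-2}$ subgradients and as many projections. The number of subgradients cannot be reduced \cite{NY}, and its optimal value is known exactly \cite{DT,ZG}. In many problems, however, the projections dominate the cost, and two remedies have been proposed. One is to project \emph{less accurately}. Following \cite{OFS,VSBV}, Aguiar, Ferreira and Prudente \cite{AFP} accept as a projection of $v$, relative to $u\in C$, any $w\in C$ such that
\begin{equation}\label{eq:crit}
\ip{v-w}{x-w}\le \gamma\|v-u\|^2+\theta\|w-v\|^2+\lambda\|w-u\|^2,\qquad \forall\,x\in C.
\end{equation}
They show that the classical guarantees survive even if the forcing parameters $\gamma,\theta,\lambda$ do not tend to zero, and they ask for bundle methods that work with such projections. The other remedy is to project \emph{less often}. Thekumparampil, Jain, Netrapalli and Oh \cite{TJNO} show that $O(\varepsilon^{-1})$ exact projections suffice, and they leave the corresponding lower bound open. It is natural to ask whether the two savings can be combined and, more basically, how much an inexact projection is worth.

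The purpose of this paper is to answer these questions. Consider first $\gamma=\lambda=0$, in which case \eqref{eq:crit} bounds the relative duality gap of the projection subproblem. Let the $k$-th projection have forcing parameter $\theta_k\in[0,1)$. Our main result, Theorem~\ref{th:main}, is that the best worst-case error after $N$ projections is \emph{exactly} $GR/\sqrt\Lambda$, where
\[
\Lambda=\min_{0\le y_0\le\dots\le y_N=1}\ \left\{\frac1{y_0}+\sum_{k=1}^N\frac{4(1-\theta_k)^2}{y_k-(1-2\theta_k)^2y_{k-1}}\right\}.
\]
This error is attained, up to an arbitrarily small inner tolerance, by a scheme that we call the \emph{Bundle-InexP method}. For a constant parameter $\theta\le1/2$, the method also uses the optimal order of subgradients. We obtain the following further results.
\begin{itemize}
\item For a constant parameter, $\Lambda$ has a closed form (Theorem~\ref{th:const}).
\item Accuracy $\varepsilon GR$ is attainable if and only if $\sum_k(1-\theta_k)/(\theta_k+\varepsilon)$ is at least of order $\varepsilon^{-2}$ (Theorem~\ref{th:budget}).
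\item With all three parameters, in the whole range considered in \cite{AFP}, the optimal number of projections is of order $[\varepsilon^{-1}+(\gamma+\theta)\varepsilon^{-2}]/(1-\theta-\lambda)$ (Theorem~\ref{th:three}). So the two savings can be combined precisely when $\gamma+\theta=O(\varepsilon)$, while $\lambda$ may stay constant.
\item For $\theta=1/2$, the method of \cite{AFP} with a constant stepsize is exactly optimal among all methods (Theorem~\ref{th:nu}).
\end{itemize}

Our main tools are a potential function that couples a solution with a subgradient at the output, and a polyhedron that reveals one new facet at each inexact projection. We now describe their relation to earlier work. The outer iteration is a relaxed Peaceman--Rachford scheme \cite{LM} with variable steps and an extra proximal term. Ergodic $O(1/N)$ rates for the exact scheme are in \cite{DY}, and relative-error splitting methods are in \cite{ALN,EY}. The inner iteration is the null step of the aggregate bundle method \cite{Kiwiel}, analyzed as in \cite{Bach,Jaggi}. The lower bound uses a resisting oracle \cite{NY}, and the idea of concealing a nonsmooth problem in the error of an oracle appears in \cite{DGN}.

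For exact oracles, the constant $1/(2N+1)$ is familiar from linear equations \cite{Nem}, and lower bounds of order $1/\varepsilon$ for proximal oracles are in \cite{WS}. For inexact oracles, the closest works that we know are \cite{BTB} and \cite{Garber}. The first computes worst cases of given inexact proximal methods and optimizes the coefficients of such a method. The second proves order-of-magnitude lower bounds for a different relaxation of the projection, the weak proximal oracle. As here, it gives free access to the objective and uses a chain of vectors that are indistinguishable until revealed. Neither work gives lower bounds for arbitrary methods under \eqref{eq:crit}.

Section~\ref{sec:not} fixes the notation and the oracle model. The Bundle-InexP method is stated in Section~\ref{sec:method} and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:lower} contains the lower bound. In Section~\ref{sec:minimax} we combine the bounds and give examples, and Section~\ref{sec:concl} closes with some open questions.

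\section{Notation and definitions}\label{sec:not}

We study the problem
\begin{equation}\label{eq:P}
f^*:=\min\{f(x):~x\in C\}.
\end{equation}
Fix $G,R>0$ and an integer $N\ge1$. An \emph{instance} is a triple $(f,C,x_0)$, in any dimension $n$, where $f:\R^n\to\R$ is convex and $G$-Lipschitz, $C\subset\R^n$ is closed and convex, $x_0\in C$, and \eqref{eq:P} has a solution $x_*$ with $\|x_0-x_*\|\le R$. For $\delta\ge0$, we write $s\in\partial_\delta f(p)$ if $f(x)\ge f(p)+\ip{s}{x-p}-\delta$ for all $x$. The next concept is taken from \cite{AFP}.

\begin{definition}
Given $\gamma,\theta,\lambda\ge0$, let $\varphi_{\gamma,\theta,\lambda}(u,v,w)$ be the right-hand side of \eqref{eq:crit}. For $u\in C$ and $v\in\R^n$, the set of \emph{feasible inexact projections} of $v$ relative to $u$ is
\[
\cP_C(\varphi_{\gamma,\theta,\lambda},u,v):=\{w\in C:~\ip{v-w}{x-w}\le\varphi_{\gamma,\theta,\lambda}(u,v,w),\ \forall\,x\in C\}.
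\]
\end{definition}

\begin{remark}
This set always contains the exact projection. The supremum of $\ip{v-w}{x-w}$ over $x\in C$ is the Frank--Wolfe duality gap at $w$ of the problem $\min_{x\in C}\frac12\|x-v\|^2$. Thus $\varphi_{0,\theta,0}$, which does not involve $u$, requires the gap to be at most $2\theta$ times the objective value. For $\theta<1/2$ it is an instance of the criterion of Solodov and Svaiter \cite{SS}. Smaller tolerance functions are also allowed in \cite{AFP}, and our upper bounds apply to them as well.
\end{remark}

\begin{definition}
Let $\varphi_k=\varphi_{\gamma_k,\theta_k,\lambda_k}$ for $k=1,\dots,N$. A \emph{method} is a deterministic rule that knows $G$, $R$, the $\varphi_k$, $x_0$ and the whole function $f$, but not $C$. For $k=1,\dots,N$, it selects $(u_k,v_k)$ as a function of these data and of $w_1,\dots,w_{k-1}$, and it receives some $w_k\in\cP_C(\varphi_k,u_k,v_k)$. It then outputs a point $\hat x$. Its \emph{error} is $f(\hat x)-f^*$, or $+\infty$ if $\hat x$ or some $u_k$ is not in $C$. The \emph{minimax error} $\cE(\varphi_1,\dots,\varphi_N)$ is the infimum over methods of the supremum of the error over all instances and admissible answers.
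\end{definition}

We write $\cE(\theta_1,\dots,\theta_N)$ when $\gamma_k=\lambda_k=0$ for all $k$, and $\cE_N(\gamma,\theta,\lambda)$ when the three parameters are constant. Given $\theta_1,\dots,\theta_N\in[0,1)$, put
\[
r_0:=0,\qquad r_k:=1-2\theta_k\in(-1,1],\qquad Y:=\{y\in\R^{N+1}:~0\le y_0\le\dots\le y_N=1\}.
\]
With the conventions $y_{-1}=0$ and $1/0=+\infty$, define
\begin{equation}\label{eq:Lambda}
F(y):=\sum_{k=0}^N\frac{(1+r_k)^2}{y_k-r_k^2y_{k-1}},\qquad \Lambda=\Lambda(\theta_1,\dots,\theta_N):=\min_{y\in Y}F(y).
\end{equation}
The minimum is finite and attained, since $F$ is lower semicontinuous on the compact set $Y$ and finite at positive, strictly increasing sequences. The optimality conditions of \eqref{eq:Lambda} will provide our stepsizes.

\begin{lemma}\label{le:kkt}
Let $y$ be a minimizer in \eqref{eq:Lambda}. For $k=0,\dots,N$, set
\[
\tau_k:=\frac{1+r_k}{y_k-r_k^2y_{k-1}}>0,\qquad \omega_k:=\sum_{i=1}^k(\tau_{i-1}^2-r_i^2\tau_i^2).
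\]
Then $\omega_k\ge0$ and $\tau_{k-1}+r_k\tau_k>0$ for $k=1,\dots,N$, and
\begin{equation}\label{eq:kkt}
\sum_{k=0}^N(1+r_k)\tau_k=\sum_{k=0}^N(1-r_k^2)\tau_k^2=\Lambda.
\end{equation}
\end{lemma}

\begin{proof}
All denominators in $F(y)$ are positive, and $\partial F/\partial y_i=r_{i+1}^2\tau_{i+1}^2-\tau_i^2$ for $i<N$. Hence $\omega_k$ is the derivative of $F$ in the direction that decreases each of $y_0,\dots,y_{k-1}$ at unit rate. This direction is feasible because $y_0>0$, and its opposite is feasible if $y_{k-1}<y_k$. Therefore
\begin{equation}\label{eq:compl}
\omega_k\ge0,\qquad y_{k-1}\omega_k=y_k\omega_k .
\end{equation}
By definition, $\Lambda=\sum_k(1+r_k)\tau_k$. Using \eqref{eq:compl}, we also have
\[
\Lambda=\sum_{k=0}^N\tau_k^2(y_k-r_k^2y_{k-1})=\tau_N^2+\sum_{k=1}^Ny_{k-1}(\omega_k-\omega_{k-1})=\tau_N^2+\omega_N=\sum_{k=0}^N(1-r_k^2)\tau_k^2 .
\]
Finally, we show by induction that $\tau_{k-1}+r_k\tau_k>0$ and $y_k\tau_k>1/2$, starting from $y_0\tau_0=1$. Both claims are clear if $r_k\ge0$. If $r_k<0$, then $y_k\ge y_{k-1}$ gives $\tau_k\le1/((1+|r_k|)y_{k-1})$, so $|r_k|\tau_k<1/(2y_{k-1})<\tau_{k-1}$. This is the first claim, and it implies $\omega_k>\omega_{k-1}\ge0$. By \eqref{eq:compl} we get $y_k=y_{k-1}$, and so $y_k\tau_k=1/(1+|r_k|)>1/2$.
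\end{proof}

\section{Bundle-InexP method}\label{sec:method}

Although the model gives free access to $f$, our algorithms use only values and subgradients. They do so through the following subroutine, which keeps two cuts and does not involve $C$. Its inputs are $z\in\R^n$ and $c,\delta>0$.

\medskip
\noindent\textbf{Bundle procedure to compute $(p,s)=\cB(z,c,\delta)$.}
\begin{description}
\item[Step 0.] Take $s^0\in\partial f(z)$, and set $\ell_0:=f(z)+\ip{s^0}{\cdot-z}$ and $i=0$.
\item[Step 1.] Let $s^i:=\nabla\ell_i$, $p^i:=z-cs^i$ and $\xi_i:=f(p^i)-\ell_i(p^i)$. If $\xi_i\le\delta$, return $(p^i,s^i)$.
\item[Step 2.] Take $\sigma^i\in\partial f(p^i)$ and $\alpha_i:=\min\{1,\xi_i/(4cG^2)\}$. Let
$\ell_{i+1}:=(1-\alpha_i)\ell_i+\alpha_i[f(p^i)+\ip{\sigma^i}{\cdot-p^i}]$, set $i\gets i+1$, and go to Step 1.
\end{description}

\begin{lemma}\label{le:bundle}
The procedure evaluates $f$ and a subgradient at no more than $3+16cG^2/\delta$ points. Its output satisfies
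\begin{equation}\label{eq:bundle}
p+cs=z,\qquad s\in\partial_\delta f(p),\qquad \|s\|\le G.
\end{equation}
\end{lemma}

\begin{proof}
Each $\ell_i$ is an affine minorant of $f$ with $\|s^i\|\le G$, which gives \eqref{eq:bundle}. Let $M$ be the minimum of $f+\|\cdot-z\|^2/(2c)$. The minimum of $\ell_i+\|\cdot-z\|^2/(2c)$ is attained at $p^i$ and equals $M_i:=\ell_i(z)-c\|s^i\|^2/2$. Thus $\Delta_i:=M-M_i$ satisfies $0\le\Delta_i\le\xi_i$, and $\Delta_0\le cG^2/2$ because $M\le f(z)$. Expanding $M_{i+1}$, we find
\[
\Delta_i-\Delta_{i+1}=\alpha_i\xi_i-\frac c2\alpha_i^2\|\sigma^i-s^i\|^2\ge\alpha_i\xi_i-2cG^2\alpha_i^2\ge0 .
\]
The case $\alpha_i=1$ would give a decrease of at least $2cG^2>\Delta_0$, which is impossible. So, with $L:=8cG^2$, we have $\Delta_i-\Delta_{i+1}\ge\xi_i^2/L\ge\Delta_i^2/L$. It follows that $1/\Delta_{i+1}\ge1/\Delta_i+1/L$, and hence $\Delta_i\le L/i$. Let $j:=\lceil L/\delta\rceil$. If $\xi_i>\delta$ for all $i<2j$, then $L/j\ge\Delta_j-\Delta_{2j}>j\delta^2/L$, contradicting the choice of $j$. Therefore at most $2j+1$ points are used.
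\end{proof}

If the proximal mapping of $f$ is available, it gives \eqref{eq:bundle} with $\delta=0$. The method for the tolerances $\varphi_{0,\theta_k,0}$ is as follows.

\medskip
\begin{algorithm}[H]
\begin{description}
\item[Step 0.] Take $\delta>0$, $t_0,\dots,t_N>0$, $\rho_0=0$ and $\rho_1,\dots,\rho_N$ such that, for $k=1,\dots,N$,
\begin{equation}\label{eq:adm}
h_k:=t_{k-1}+r_kt_k>0,\qquad 0\le\rho_k\le\rho_{k-1}+t_{k-1}^2-r_k^2t_k^2 .
\end{equation}
Set $w_0=z_0=x_0$, $s_0=0$ and $k=1$.
\item[Step 1.] With $c_k:=\rho_{k-1}/h_k$, compute $(p_k,s_k)=\cB(z_{k-1}+c_ks_{k-1},\,t_{k-1}+c_k,\,\delta)$.
\item[Step 2.] Set
\[
v_k:=z_{k-1}-h_ks_k,\qquad w_k\in\cP_C(\varphi_{0,\theta_k,0},w_{k-1},v_k),\qquad z_k:=w_k+r_k(w_k-v_k).
\]
\item[Step 3.] If $k<N$, set $k\gets k+1$ and go to Step 1. Otherwise, output
\[
\hat x:=\frac1T\sum_{i=0}^N(1+r_i)t_iw_i,\qquad\text{where}\quad T:=\sum_{i=0}^N(1+r_i)t_i.
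\]
\end{description}
\caption{Bundle-InexP method}\label{alg:1}
\end{algorithm}
\medskip

Each iteration takes a $\delta$-subgradient step, projects it inexactly, and then reflects by an amount that depends on the accuracy of the projection. The reflection is complete for $\theta_k=0$ and absent for $\theta_k=1/2$. The output is a convex combination of feasible points. We use two stepsize rules.

\begin{Rule}[Arbitrary forcing parameters]\label{rule:1}
With $\tau_k$ and $\omega_k$ as in Lemma~\ref{le:kkt}, set $t_k:=R\tau_k/(G\sqrt\Lambda)$ and $\rho_k:=R^2\omega_k/(G^2\Lambda)$.
\end{Rule}

\begin{Rule}[Constant forcing parameter]\label{rule:2}
Let $\theta_k=\theta\in[0,1)$ for all $k$, and $r:=1-2\theta$. Let $J$ be the number of $k\in\{1,\dots,N\}$ with $(\max\{r,0\})^k>1/2$. Define
\begin{equation}\label{eq:barLambda}
A_k:=1+2\sum_{i=1}^kr^i,\qquad \bar\Lambda:=A_J^2+(N-J)\frac{1-\theta}{\theta},
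\end{equation}
where the last term is omitted if $J=N$. Put $\tau_k:=A_Jr^{J-k}$ for $k\le J$ (with $0^0=1$), and $\tau_k:=1/(1-r)$ for $k>J$. Set $t_k:=R\tau_k/(G\sqrt{\bar\Lambda})$ and $\rho_k:=0$.
\end{Rule}

When $\gamma$ or $\lambda$ is positive, the tolerance grows with the distance to the reference point, so the steps should start from feasible points. For this case we use a variant of primal-dual type, in the spirit of \cite{CP,RS}. Its parameters are constant and satisfy
\begin{equation}\label{eq:range}
\gamma\ge0,\qquad \theta,\lambda\in[0,1/2],\qquad \kappa:=1-\theta-\lambda>0 .
\end{equation}
This includes the range $\theta,\lambda<1/2$ of \cite{AFP}.

\medskip
\begin{algorithm}[H]
\begin{description}
\item[Step 0.] Take $\delta>0$. Set $r:=1-2\theta$, $t:=R/(G\sqrt{1+2\kappa N(\gamma+\theta)})$, $c:=t/\kappa$, $u_1=x_0$, $\zeta_1=0$ and $k=1$.
\item[Step 1.] Compute $(p_k,s_k)=\cB(u_k+c\zeta_k,c,\delta)$ and $w_k\in\cP_C(\varphi_{\gamma,\theta,\lambda},u_k,u_k-ts_k)$.
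\item[Step 2.] With $d_k:=w_k-u_k$, set
\[
x_k:=u_k+rd_k,\qquad u_{k+1}:=u_k+\kappa d_k,\qquad \zeta_{k+1}:=s_k+rd_k/c.
\]
\item[Step 3.] If $k<N$, set $k\gets k+1$ and go to Step 1. Otherwise, output $\hat x:=\frac1N\sum_{i=1}^Nx_i$.
\end{description}
\caption{Bundle-InexP method with three forcing parameters}\label{alg:2}
\end{algorithm}
\medskip

Since $r,\kappa\in[0,1]$, the points $u_k$, $x_k$ and $\hat x$ belong to $C$.

\section{Analysis of the Bundle-InexP method}\label{sec:analysis}

\emph{Throughout this section, $\hat x$ is the output of the algorithm under study, $s\in\partial f(\hat x)$, and $\ell:=f(\hat x)+\ip{s}{\cdot-\hat x}$.} Thus $\ell\le f$ and $\|s\|\le G$. In both algorithms $s_k\in\partial_\delta f(p_k)$, so
\begin{equation}\label{eq:sub}
\ell(p_k)-f^*\le\ip{s_k}{p_k-x_*}+\delta,\qquad k=1,\dots,N.
\end{equation}

\subsection{Analysis of the method with the relative duality gap criterion}

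Let $D:=f^*-\ell(x_*)\ge0$. For $t\in\R$ and $z\in\R^n$, define
\[
\Phi(t,z):=\|x_*+ts-z\|^2+2tD,\qquad V_k:=\Phi(t_k,z_k)+\rho_k\|s-s_k\|^2\ge0 .
\]
The following inequality is the basis of the upper bound.

\begin{lemma}\label{le:pot}
In Algorithm~\ref{alg:1}, for $k=1,\dots,N$,
\[
V_k\le V_{k-1}+(1-r_k^2)t_k^2G^2-2(1+r_k)t_k[\ell(w_k)-f^*]+2h_k\delta .
\]
\end{lemma}

\begin{proof}
We compare both potentials with $\Phi(-r_kt_k,v_k)$. Let $q:=z_{k-1}-t_{k-1}s_k$, so that $v_k=q-r_kt_ks_k$. For every real $t$,
\begin{equation}\label{eq:expand}
\Phi(t,q+ts_k)=\|x_*-q\|^2+t^2\|s-s_k\|^2+2tB,\qquad B:=\ip{x_*-q}{s-s_k}+D .
\end{equation}
By \eqref{eq:bundle}, $q=p_k+c_k(s_k-s_{k-1})$. Hence \eqref{eq:sub} gives
\[
B=f^*-\ell(p_k)+\ip{s_k}{p_k-x_*}-c_k\ip{s_k-s_{k-1}}{s-s_k}\ge-\delta-c_k\ip{s_k-s_{k-1}}{s-s_k}.
\]
Apply \eqref{eq:expand} with $t=-r_kt_k$ and with $t=t_{k-1}$. Using \eqref{eq:adm} and $h_kc_k=\rho_{k-1}$, we obtain
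\begin{align}
\Phi(-r_kt_k,v_k)-\Phi(t_{k-1},z_{k-1})&=(r_k^2t_k^2-t_{k-1}^2)\|s-s_k\|^2-2h_kB\notag\\
&\le(\rho_{k-1}-\rho_k)\|s-s_k\|^2+2\rho_{k-1}\ip{s_k-s_{k-1}}{s-s_k}+2h_k\delta\notag\\
&\le\rho_{k-1}\|s-s_{k-1}\|^2-\rho_k\|s-s_k\|^2+2h_k\delta.\label{eq:half1}
\end{align}
Next, put $a:=x_*-w_k$ and $d:=v_k-w_k$, so that $z_k=w_k-r_kd$. Then
\begin{align*}
\Phi(t_k,z_k)-\Phi(-r_kt_k,v_k)&=\|a+t_ks+r_kd\|^2-\|a-r_kt_ks-d\|^2+2(1+r_k)t_kD\\
&=2(1+r_k)t_k[\ip{a}{s}+D]+(1-r_k^2)t_k^2\|s\|^2\\
&\qquad+2(1+r_k)[\ip{a}{d}-\theta_k\|d\|^2].
\end{align*}
The first bracket equals $f^*-\ell(w_k)$. The last bracket is nonpositive, because $x_*\in C$ and $w_k$ is a feasible inexact projection of $v_k$. Adding \eqref{eq:half1} completes the proof.
\end{proof}

\begin{theorem}\label{th:upper}
Rules~\ref{rule:1} and \ref{rule:2} satisfy \eqref{eq:adm}. The output of Algorithm~\ref{alg:1} satisfies $f(\hat x)-f^*\le GR/\sqrt\Lambda+\delta$ under Rule~\ref{rule:1}, and $f(\hat x)-f^*\le GR/\sqrt{\bar\Lambda}+\delta$ under Rule~\ref{rule:2}.
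\end{theorem}

\begin{proof}
Suppose that \eqref{eq:adm} holds. Expanding the square gives
\[
V_0=\|x_*-x_0\|^2+t_0^2\|s\|^2-2t_0[\ell(w_0)-f^*].
\]
Sum the inequalities of Lemma~\ref{le:pot}. Since $V_N\ge0$, $\ell$ is affine, $\ell(\hat x)=f(\hat x)$ and $\sum_kh_k=T-t_N$, we get
\begin{equation}\label{eq:gen}
f(\hat x)-f^*\le\frac{R^2+G^2\sum_{k=0}^N(1-r_k^2)t_k^2}{2T}+\delta .
\end{equation}
The statements about Rule~\ref{rule:1} now follow from Lemma~\ref{le:kkt}.

For Rule~\ref{rule:2}, condition \eqref{eq:adm} asks that $|r|\tau_k\le\tau_{k-1}$, with strict inequality if $r<0$. This is clear unless $k=J+1\le N$. In that case, if $r\le1/2$, then $J=0$, $\tau_0=1$, and $|r|\le1-r$, strictly for $r<0$. If $r>1/2$, then $r^{J+1}\le1/2$, so $(1-r)A_J=1+r-2r^{J+1}\ge r$. Hence \eqref{eq:adm} holds. Moreover,
\[
\sum_{k=0}^J(1+r_k)r^{J-k}=A_J,\qquad\sum_{k=0}^J(1-r_k^2)r^{2(J-k)}=1,
\]
and $(1+r)\tau_k=(1-r^2)\tau_k^2=(1-\theta)/\theta$ for $k>J$. Thus \eqref{eq:kkt} holds with $\bar\Lambda$ in place of $\Lambda$, and \eqref{eq:gen} gives the bound.
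\end{proof}

\begin{remark}\label{rem:sub}
Use Rule~\ref{rule:2} with $\theta\le1/2$ and $\delta=\eta GR/\sqrt{\bar\Lambda}$, where $\eta>0$. Then $c_k=0$, $\sum_kt_k\le T=R\sqrt{\bar\Lambda}/G$ and $N\le\bar\Lambda$. By Lemma~\ref{le:bundle}, the error $(1+\eta)GR/\sqrt{\bar\Lambda}$ is reached with at most $(3+16/\eta)\bar\Lambda$ subgradients. For fixed $\eta$ this is the optimal order, even for $C=\R^n$ \cite{NY}.
\end{remark}

\subsection{Analysis of the method with three forcing parameters}

\begin{theorem}\label{th:upper3}
Under \eqref{eq:range}, the output of Algorithm~\ref{alg:2} satisfies
\[
f(\hat x)-f^*\le GR\,\frac{\sqrt{1+2\kappa N(\gamma+\theta)}}{\kappa N}+\delta .
\]
\end{theorem}

\begin{proof}
Apply \eqref{eq:crit} with $x=x_*$, $u=u_k$, $v=u_k-ts_k$ and $w=u_k+d_k$. After expansion it reads
\[
t\ip{s_k}{x_k-x_*}\le\ip{d_k}{x_*-u_k}-\kappa\|d_k\|^2+(\gamma+\theta)t^2\|s_k\|^2 .
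\]
Since $u_{k+1}=u_k+\kappa d_k$ and $c=t/\kappa$, it follows that
\begin{equation}\label{eq:p3}
\ip{s_k}{x_k-x_*}\le\frac{\|u_k-x_*\|^2-\|u_{k+1}-x_*\|^2}{2\kappa t}-\frac{\|d_k\|^2}{2c}+(\gamma+\theta)tG^2 .
\end{equation}
By \eqref{eq:bundle}, $x_k-p_k=c(\zeta_{k+1}-\zeta_k)$. Therefore
\begin{align}
\ip{s-s_k}{x_k-p_k}&=\frac c2\left(\|s-\zeta_k\|^2-\|s-\zeta_{k+1}\|^2+\|s_k-\zeta_{k+1}\|^2-\|s_k-\zeta_k\|^2\right)\notag\\
&\le\frac c2\left(\|s-\zeta_k\|^2-\|s-\zeta_{k+1}\|^2\right)+\frac{\|d_k\|^2}{2c}.\label{eq:d3}
\end{align}
By \eqref{eq:sub}, $\ell(x_k)-f^*-\delta$ is at most the sum of the left-hand sides of \eqref{eq:p3} and \eqref{eq:d3}. Summing over $k$ yields
\[
N[f(\hat x)-f^*-\delta]\le\frac{R^2}{2\kappa t}+\frac{tG^2}{2\kappa}\,[1+2\kappa N(\gamma+\theta)],
\]
and the choice of $t$ gives the result.
\end{proof}

\section{A lower bound for all methods}\label{sec:lower}

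We now construct a polyhedron on which each inexact projection reveals only one new constraint. The objective function is fixed in advance, and the construction covers all three forcing parameters.

\begin{theorem}\label{th:lower}
Assume that $\theta_k+\lambda_k<1$, and let $\hat\theta_k:=(\gamma_k+\theta_k)/(1+\gamma_k-\lambda_k)\in[0,1)$, for $k=1,\dots,N$. Then
\[
\cE(\varphi_1,\dots,\varphi_N)\ge\frac{GR}{\sqrt{\Lambda(\hat\theta_1,\dots,\hat\theta_N)}} .
\]
This holds already for $n=6N+4$, polyhedral $C$, and $f$ equal to $G$ times the distance to a fixed subspace. If all $\hat\theta_k$ are positive, then the minimax error over instances with \emph{linear} $f$ is at least
\begin{equation}\label{eq:lin}
GR\left(1+\sum_{k=1}^N\frac{1-\theta_k-\lambda_k}{\gamma_k+\theta_k}\right)^{-1/2}.
\end{equation}
\end{theorem}

\begin{proof}
In this proof, $r_k$ and $F$ are defined from the $\hat\theta_k$. Fix a method, a point $y\in Y$ with $F(y)<\infty$, and a number $0<b<R/\sqrt{F(y)}$. It suffices to produce an instance and admissible answers for which the error is at least $Gb$. Set
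\[
\beta_k:=\sqrt{y_k-y_{k-1}}\quad(0\le k\le N),\qquad m_k:=\frac{\sqrt{y_k-r_k^2y_{k-1}}}{1+r_k}\quad(1\le k\le N),
\]
and define $m_{N+1}>0$ by $b^2(F(y)+m_{N+1}^{-2})=R^2$.

\emph{The instance.} Write $\R^n=U\oplus K$, with orthogonal subspaces of dimension $3N+2$, and let $f:=G\operatorname{dist}(\cdot,K)$. Orthonormal vectors $e_0,\dots,e_N\in U$ and $d_1,\dots,d_{N+1}\in K$ will be chosen below. With $g_k:=\sum_{i=0}^k\beta_ie_i$, define
\[
a_k:=g_{k-1}+\frac{\beta_k}{1+r_k}e_k+m_kd_k\quad(1\le k\le N),\qquad a_{N+1}:=g_N+m_{N+1}d_{N+1},
\]
\[
C:=\{x:~\ip{a_j}{x}\ge b,\ j=1,\dots,N+1\},\qquad x_0:=\frac b{\beta_0}e_0,\qquad x_*:=\sum_{j=1}^{N+1}\frac b{m_j}d_j .
\]
Both $x_0$ and $x_*$ satisfy every constraint with equality. Moreover, $f(x_*)=0=f^*$ and $\|x_0-x_*\|=R$. For $k\le N$ and $j>k$, direct computation gives
\[
\ip{a_j}{a_k}=y_{k-1}+\frac{\beta_k^2}{1+r_k}=\frac{y_k+r_ky_{k-1}}{1+r_k},\qquad\|a_k\|^2=\frac{2(y_k+r_ky_{k-1})}{(1+r_k)^2}.
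\]
Since $1+r_k=2(1-\hat\theta_k)$, we obtain the key relation
\begin{equation}\label{eq:gram}
\ip{a_j}{a_k}=(1-\hat\theta_k)\|a_k\|^2\ge y_{k-1}>0,\qquad j>k .
\end{equation}

\emph{The answers.} Choose $e_0$ arbitrarily; this determines $x_0$. When the method submits $(u_k,v_k)$, choose $e_k\in U$ and $d_k\in K$ orthogonal to the vectors already chosen and to all $u_i,v_i$ with $i\le k$. Now $a_1,\dots,a_k$ are determined. Let $\mu$ minimize, over $\R^k_+$, the function
\begin{equation}\label{eq:lcp}
\frac12\Big\|\sum_{i=1}^k\mu_ia_i\Big\|^2-\frac{\hat\theta_k}2\|a_k\|^2\mu_k^2+\sum_{i=1}^k\mu_i(\ip{a_i}{v_k}-b).
\end{equation}
By \eqref{eq:gram}, $\|\sum_i\mu_ia_i\|^2\ge\sum_i\mu_i^2\|a_i\|^2$ on $\R_+^k$. So \eqref{eq:lcp} is coercive there, and a minimizer exists. We answer
\begin{equation}\label{eq:answer}
w_k:=v_k+\sum_{i=1}^k\mu_ia_i .
\end{equation}
After the method outputs $\hat x$, choose $d_{N+1}\in K$ orthogonal to $d_1,\dots,d_N$, to all $u_i,v_i$, and to $\hat x$. Each choice is subject to at most $3N+1$ linear conditions, so it is possible.

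\emph{The answers are feasible.} The first-order conditions for \eqref{eq:lcp} are
\begin{equation}\label{eq:foc}
\ip{a_i}{w_k}\ge b\quad(i<k),\qquad \ip{a_k}{w_k}-\hat\theta_k\|a_k\|^2\mu_k\ge b,
\end{equation}
with equality whenever the corresponding component of $\mu$ is positive. For $j>k$, \eqref{eq:gram} and \eqref{eq:answer} give
\begin{equation}\label{eq:future}
\ip{a_j}{w_k}=\ip{a_k}{w_k}-\hat\theta_k\|a_k\|^2\mu_k+\ip{a_j-a_k}{v_k}.
\end{equation}
The vector $a_j-a_k$ is a combination of the $e_i,d_i$ with $i\ge k$, so the last term vanishes. Hence $w_k\in C$.

\emph{The answers meet the tolerance.} Let $\chi:=\hat\theta_k\|a_k\|^2\mu_k^2$. For every $x\in C$, the equality cases in \eqref{eq:foc} yield
\begin{equation}\label{eq:err}
\ip{v_k-w_k}{x-w_k}=\sum_{i=1}^k\mu_i\ip{a_i}{w_k-x}\le\sum_{i=1}^k\mu_i(\ip{a_i}{w_k}-b)=\chi\le\hat\theta_k\|w_k-v_k\|^2 .
\end{equation}
Suppose that $u_k\in C$. The component of $w_k-u_k$ in $\operatorname{span}\{e_k,d_k\}$ is $\mu_k(a_k-g_{k-1})$. So, by \eqref{eq:gram},
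\[
\|w_k-u_k\|^2\ge\mu_k^2(\|a_k\|^2-y_{k-1})\ge\chi .
\]
Combining this with \eqref{eq:err} for $x=u_k$, we get
\[
\|v_k-u_k\|^2=\|w_k-v_k\|^2+\|w_k-u_k\|^2-2\ip{v_k-w_k}{u_k-w_k}\ge\|w_k-v_k\|^2-\chi .
\]
Consequently,
\[
\varphi_k(u_k,v_k,w_k)\ge(1+\gamma_k-\lambda_k)\hat\theta_k\|w_k-v_k\|^2+(\lambda_k-\gamma_k)\chi\ge\chi,
\]
and \eqref{eq:err} shows that $w_k\in\cP_C(\varphi_k,u_k,v_k)$.

\emph{The error.} The answers are admissible as long as the points $u_k$ are feasible. If some $u_k$ or $\hat x$ is infeasible, the error is infinite. Otherwise, since $g_N$ is a unit vector of $U$ and $\ip{d_{N+1}}{\hat x}=0$,
\[
f(\hat x)\ge G\ip{g_N}{\hat x}=G\ip{a_{N+1}}{\hat x}\ge Gb .
\]

For the last statement, take $y=(1,\dots,1)$. Then $g_N=e_0$ and $F(y)=1+\sum_k(1-\hat\theta_k)/\hat\theta_k$, which is the expression in parentheses in \eqref{eq:lin}. Use $f:=G\ip{e_0}{\cdot}$ and add the constraint $\ip{e_0}{x}\ge0$ to $C$. The points $x_0$ and $x_*$ satisfy it, and so does each $w_k$, because $\ip{e_0}{w_k}=\ip{a_{N+1}}{w_k}\ge b$. The rest of the proof is unchanged.
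\end{proof}

\begin{remark}
The requirement $\hat x\in C$ accounts for at most one projection. Indeed, suppose that infeasible outputs are allowed and are charged $f(\hat x)+G\operatorname{dist}(\hat x,C)-f^*$. This quantity bounds the error of the exact projection of $\hat x$. So Theorem~\ref{th:lower} applies, with one exact projection appended to the sequence.
\end{remark}

The algorithms and their analysis are valid in any Hilbert space. In this dimension-free setting, randomization does not help. By a \emph{randomized method} we mean one whose queries and output are measurable functions of a random seed and of the earlier answers.

\begin{proposition}
Let $\gamma_k=\lambda_k=0$, $0<b'<R/\sqrt\Lambda$ and $\pi\in(0,1)$. For every randomized method in $\ell^2$, there are an instance and an admissible answering rule, both independent of the seed, for which the error is at least $Gb'$ with probability at least $1-\pi$.
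\end{proposition}

\begin{proof}
Repeat the construction with infinite-dimensional $U$ and $K$, a minimizer $y$, and $b\in(b',R/\sqrt\Lambda)$. Let $\eta:=(b-b')/(N+2)$. Replace $b$ by $b_j:=b-j\eta$ in the $j$-th constraint and in the $j$-th linear term of \eqref{eq:lcp}, and use a measurable selection of $\mu$.

Consider the run in which \eqref{eq:answer} is always returned. There, $v_1,\dots,v_k$ do not depend on the $e_i,d_i$ with $i\ge k$. Orthonormal sequences converge weakly to zero. So we can choose $e_k,d_k$, independently of the seed, whose inner products with $v_1,\dots,v_k$ are as small as we wish, except with probability $\pi/(N+1)$. Choose $d_{N+1}$ in the same way, including $\hat x$. Then, with probability at least $1-\pi$,
\[
|\ip{a_j-a_k}{v_k}|\le\eta\quad\text{for all }j>k,\qquad m_{N+1}|\ip{d_{N+1}}{\hat x}|\le\eta .
\]
On this event, \eqref{eq:future} gives $\ip{a_j}{w_k}\ge b_k-\eta\ge b_j$ for $j>k$, so every $w_k$ is feasible. Also, a feasible $\hat x$ has $f(\hat x)\ge G(b_{N+1}-\eta)=Gb'$. Finally, let the answering rule return \eqref{eq:answer} when it is feasible, and the exact projection otherwise. This rule is admissible by \eqref{eq:err}, and on the event above it produces the same run.
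\end{proof}

\section{The minimax error}\label{sec:minimax}

\subsection{Exact values}

We can now state the main result.

\begin{theorem}\label{th:main}
For every $N\ge1$ and all $\theta_1,\dots,\theta_N\in[0,1)$,
\[
\cE(\theta_1,\dots,\theta_N)=\frac{GR}{\sqrt{\Lambda(\theta_1,\dots,\theta_N)}}.
\]
\end{theorem}

\begin{proof}
Let $\delta\to0$ in Theorem~\ref{th:upper}, and apply Theorem~\ref{th:lower}, in which $\hat\theta_k=\theta_k$.
\end{proof}

\begin{theorem}\label{th:const}
For $\theta\in[0,1)$ we have $\cE_N(0,\theta,0)=GR/\sqrt{\bar\Lambda}$, with $\bar\Lambda$ as in \eqref{eq:barLambda}. In particular,
\[
\cE_N(0,0,0)=\frac{GR}{2N+1},\qquad\cE_N(0,\theta,0)=\frac{GR}{\sqrt{1+N(1-\theta)/\theta}}\quad\text{for }\theta\ge\frac14 .
\]
\end{theorem}

\begin{proof}
By Theorems~\ref{th:upper} and \ref{th:main}, it suffices to find $y\in Y$ with $F(y)=\bar\Lambda$. In the notation of Rule~\ref{rule:2}, let $y_k:=A_k/\tau_k$ for $k\le J$, so that $y_J=1$, and let $y_k:=1$ for $k>J$. For $1\le k\le J$,
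\[
y_k-y_{k-1}=\frac{rA_k-A_{k-1}}{r\tau_k}=\frac{(1+r)(2r^k-1)}{r\tau_k}>0,\qquad y_k-r^2y_{k-1}=\frac{A_k-rA_{k-1}}{\tau_k}=\frac{1+r}{\tau_k}.
\]
Thus $y\in Y$. The identity $y_k-r_k^2y_{k-1}=(1+r_k)/\tau_k$ also holds for $k=0$ and for $k>J$. Hence $F(y)=\sum_k(1+r_k)\tau_k=\bar\Lambda$. For the particular cases, note that $J=N$ if $\theta=0$, and $J=0$ if $\theta\ge1/4$.
\end{proof}

The analysis in \cite{AFP} is governed by the constant $\nu=(1+2\gamma)/(1-2\lambda)$ and is uniform in $\theta<1/2$. At the endpoint of that range, this constant turns out to be intrinsic to the problem.

\begin{theorem}\label{th:nu}
Let $\gamma\ge0$ and $\lambda\in[0,1/2)$. Then $\cE_N(\gamma,1/2,\lambda)=E:=GR/\sqrt{1+N/\nu}$. This value is attained by the best of the iterates $x_0,\dots,x_N$ of
\[
x_{k+1}\in\cP_C(\varphi_{\gamma,1/2,\lambda},x_k,x_k-ts_k),\qquad s_k\in\partial f(x_k),\qquad t:=E/(\nu G^2).
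\]
\end{theorem}

\begin{proof}
The lower bound is \eqref{eq:lin}. For the upper bound we use the basic inequality of \cite{AFP}, whose proof extends to $\theta=1/2$ as follows. In this case \eqref{eq:crit} is equivalent to $\|w-x\|^2\le\|v-x\|^2+2\gamma\|v-u\|^2+2\lambda\|w-u\|^2$. Taking $x=u$ gives $\|w-u\|^2\le\nu\|v-u\|^2$, and hence $\|w-x\|^2\le\|v-x\|^2+(\nu-1)\|v-u\|^2$. Therefore
\[
\|x_{k+1}-x_*\|^2\le\|x_k-x_*\|^2+\nu t^2G^2-2t[f(x_k)-f^*].
\]
If $f(x_k)-f^*>E$ for all $k\le N$, then $E^2/G^2<\|x_N-x_*\|^2\le R^2-NE^2/(\nu G^2)=E^2/G^2$, a contradiction.
\end{proof}

\subsection{The number of projections}

The next result shows that, up to a constant factor, each projection makes an additive contribution toward a given accuracy.

\begin{theorem}\label{th:budget}
Let $0<\varepsilon\le1/3$, $\theta_1,\dots,\theta_N\in[0,1)$ and $S:=\sum_{k=1}^N(1-\theta_k)/(\theta_k+\varepsilon)$. If $S\ge5/(4\varepsilon^2)$, then $\cE(\theta_1,\dots,\theta_N)<\varepsilon GR$. If $S\le1/(4\varepsilon^2)$, then $\cE(\theta_1,\dots,\theta_N)>\varepsilon GR$.
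\end{theorem}

\begin{proof}
Let $\alpha_k:=(1-\theta_k)/(\theta_k+\varepsilon)$. We have $F(y)=1/y_0+\sum_{k=1}^Nm_k^{-2}$, where
\[
m_k^2=\frac{\theta_ky_{k-1}}{1-\theta_k}+\frac{y_k-y_{k-1}}{4(1-\theta_k)^2}.
\]
For every $y\in Y$,
\[
m_k^{-2}\ge2\alpha_k-\alpha_k^2m_k^2\ge\alpha_k-\frac{y_k-y_{k-1}}{4\varepsilon^2}.
\]
So $\Lambda\ge1+S-1/(4\varepsilon^2)$, and the first claim follows from Theorem~\ref{th:main}. If $S\le1/(4\varepsilon^2)$, take $y_0=1/2$ and $y_k-y_{k-1}=\alpha_k/(2S)\ge2\varepsilon^2\alpha_k$. Then
\[
(1-\theta_k)m_k^2\ge\frac{\theta_k}2+\frac{\varepsilon^2}{2(\theta_k+\varepsilon)}\ge\frac38(\theta_k+\varepsilon).
\]
Hence $\Lambda\le2+8S/3\le2+2/(3\varepsilon^2)<\varepsilon^{-2}$.
\end{proof}

\begin{remark}
Schedules of tolerances have been optimized for particular methods; see, for example, \cite{MAB}. Theorem~\ref{th:budget} allows this to be done over all methods. Suppose that a projection with parameter $\theta$ costs $W(\theta)>0$, and let $W_\varepsilon(\theta):=W(\theta)(\theta+\varepsilon)/((1-\theta)\varepsilon^2)$. Any sequence that permits accuracy $\varepsilon GR$ costs at least $\frac14\min_kW_\varepsilon(\theta_k)$. A constant parameter $\theta$ reaches this accuracy at cost at most $(\frac54+\frac13)W_\varepsilon(\theta)$. So, whatever $W$ is, a constant forcing parameter is optimal within a factor of $7$.
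\end{remark}

\begin{theorem}\label{th:three}
Assume \eqref{eq:range} and $0<\varepsilon\le1/3$. The least $N$ for which $\cE_N(\gamma,\theta,\lambda)\le\varepsilon GR$ satisfies
\[
\frac{\gamma+\theta+\varepsilon}{8(1-\theta-\lambda)\varepsilon^2}\le N\le\left\lceil\frac{2(\gamma+\theta+\varepsilon)}{(1-\theta-\lambda)\varepsilon^2}\right\rceil .
\]
\end{theorem}

\begin{proof}
If $\kappa N\ge2(\gamma+\theta+\varepsilon)/\varepsilon^2$, then $(\kappa N\varepsilon)^2\ge2\kappa N(\gamma+\theta)+4$. So Theorem~\ref{th:upper3} gives the upper bound. Conversely, let $\hat\theta:=(\gamma+\theta)/(1+\gamma-\lambda)$. By Theorems~\ref{th:lower}, \ref{th:main} and \ref{th:budget}, accuracy $\varepsilon GR$ requires
\[
4\varepsilon^2N>\frac{\hat\theta+\varepsilon}{1-\hat\theta}=\frac{\gamma+\theta+\varepsilon(1+\gamma-\lambda)}{\kappa}\ge\frac{\gamma+\theta+\varepsilon}{2\kappa}.\qedhere
\]
\end{proof}

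\subsection{Examples}

\emph{Nonsummable tolerances can be almost as good as exact projections.} Let $\theta_k=1/(2k+2)$, so that $r_k=k/(k+1)$. The choice $t_k=R(k+1)/(G(N+1))$ and $\rho_k=0$ satisfies \eqref{eq:adm}, and \eqref{eq:gen} gives the error $GR/(N+1)+\delta$. Since $F(1,\dots,1)=(N+1)^2$, the minimax error is exactly $GR/(N+1)$. This is less than twice the value for exact projections.

\emph{The order of the tolerances matters.} From \eqref{eq:Lambda}, $\Lambda(0,1/2)=10$ and $\Lambda(1/2,0)=(2+\sqrt2)^2>11$. Given one exact projection and one with $\theta=1/2$, it is better to use the exact one last.

\emph{Smoothness does not remove the obstruction.} If $\gamma_k+\theta_k$ is bounded away from zero, then \eqref{eq:lin} rules out any worst-case guarantee better than order $N^{-1/2}$, even for linear objectives. The $O(1/N)$ rate of the inexact gradient projection method in \cite{AFP2} is proved under a summability condition involving $\gamma_k+\theta_k$. Our bound shows that such a condition cannot be dropped, for that method or for any other.

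\section{Conclusions}\label{sec:concl}

Under the relative duality gap criterion, the minimax error is now known for every sequence of forcing parameters, and a bundle method with inexact projections attains it. Under the full criterion \eqref{eq:crit}, any fixed positive value of $\gamma+\theta$ raises the number of projections from order $\varepsilon^{-1}$ to order $\varepsilon^{-2}$, whereas $\lambda$ alone changes only constants.

Several questions remain. With $\gamma$ or $\lambda$ positive, we have the exact minimax error only for $\theta=1/2$. Elsewhere in the range \eqref{eq:range}, our bounds on the number of projections differ by an absolute factor. The lower bounds need a dimension proportional to $N$, and the algorithms evaluate $f$ outside $C$, as does the method of \cite{TJNO}. Finally, Remark~\ref{rem:sub} gives the optimal order of subgradients, but we have not determined the exact minimax error when both subgradients and projections are limited.

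\begin{thebibliography}{99}\small
\bibitem{AFP} A.~A. Aguiar, O.~P. Ferreira and L.~F. Prudente. Subgradient method with feasible inexact projections for constrained convex optimization problems. arXiv:2006.08770, 2020.
\bibitem{AFP2} A.~A. Aguiar, O.~P. Ferreira and L.~F. Prudente. Inexact gradient projection method with relative error tolerance. arXiv:2101.11146, 2021.
\bibitem{ALN} M.~M. Alves, D.~A. Lorenz and E. Naldi. A general framework for inexact splitting algorithms with relative errors and applications to Chambolle--Pock and Davis--Yin methods. arXiv:2407.05893, 2024.
\bibitem{Bach} F. Bach. Duality between subgradient and conditional gradient methods. \emph{SIAM J. Optim.} 25, 2015.
\bibitem{BTB} M. Barr\'e, A.~B. Taylor and F. Bach. Principled analyses and design of first-order methods with inexact proximal operators. arXiv:2006.06041, 2020.
\bibitem{CP} A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vision} 40, 2011.
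\bibitem{DY} D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. arXiv:1406.4834, 2014.
\bibitem{OFS} F.~R. de Oliveira, O.~P. Ferreira and G.~N. Silva. Newton's method with feasible inexact projections for solving constrained generalized equations. \emph{Comput. Optim. Appl.} 72, 2019.
\bibitem{DGN} O. Devolder, F. Glineur and Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Math. Program.} 146, 2014.
\bibitem{DT} Y. Drori and M. Teboulle. An optimal variant of Kelley's cutting-plane method. \emph{Math. Program.} 160, 2016.
\bibitem{EY} J. Eckstein and W. Yao. Relative-error approximate versions of Douglas--Rachford splitting and special cases of the ADMM. \emph{Math. Program.} 170, 2018.
\bibitem{Garber} D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423, 2026.
\bibitem{Jaggi} M. Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. \emph{ICML}, 2013.
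\bibitem{Kiwiel} K.~C. Kiwiel. An aggregate subgradient method for nonsmooth convex minimization. \emph{Math. Program.} 27, 1983.
\bibitem{LM} P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.} 16, 1979.
\bibitem{MAB} P. Machart, S. Anthoine and L. Baldassarre. Optimal computational trade-off of inexact proximal methods. arXiv:1210.5034, 2012.
\bibitem{Nem} A.~S. Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity} 8, 1992.
\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{RS} A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. \emph{NIPS}, 2013.
\bibitem{Shor} N.~Z. Shor. \emph{Minimization Methods for Non-Differentiable Functions}. Springer, 1985.
\bibitem{SS} M.~V. Solodov and B.~F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. \emph{Set-Valued Anal.} 7, 1999.
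\bibitem{TJNO} K.~K. Thekumparampil, P. Jain, P. Netrapalli and S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank--Wolfe method. \emph{NeurIPS}, 2020. arXiv:2010.01848.
\bibitem{VSBV} S. Villa, S. Salzo, L. Baldassarre and A. Verri. Accelerated and inexact forward-backward algorithms. \emph{SIAM J. Optim.} 23, 2013.
\bibitem{WS} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NIPS}, 2016.
\bibitem{ZG} A. Zoll and B. Grimmer. A complete characterization of optimal subgradient methods for Lipschitz convex minimization. arXiv:2607.19240, 2026.
\end{thebibliography}
\end{document}
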